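# Cutting-Plane Proofs with Disjunctions and Polynomially Bounded Coefficients Require Exponential Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proofs that a zero-one program is inconsistent, in which a line is a disjunction of any number of linear inequalities and may be used any number of times.

For explicit programs $(P_n)$ of size polynomial in $n$, with $n$ large, and an absolute constant $c>0$, we show that: (1) If all but at most one of the inequalities in each line have integer coefficients of absolute value at most $n^d$, a proof has at least $2^{n^{c/d^2}}$ lines; (2) Krajíček's system R(CP), resolution over cutting planes, requires proofs of superpolynomial size when coefficients are written in unary; (3) Branch-and-cut with arbitrary Chvátal cuts and reusable conflict clauses takes exponentially many steps, provided that its branching hyperplanes have polynomially bounded integer coefficients.

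**Key Words**

1. Integer programming
2. Cutting planes and disjunctions
3. Proof complexity

---

This paper concerns the length of proofs that a *zero-one program*

$$Ax\ge\beta,\qquad x_j\in\{0,1\}\text{ for all }j \tag{1.1}$$

has no solution.

Blair and Jeroslow [6, Section 6] studied the logic whose sentences are single linear inequalities and whose rules are nonnegative combination, Chvátal rounding and weakening. They expressly left out logical connectives. They exhibited a program which needs an exponentially long proof in this logic but is solved by one branching, and concluded that neither branching nor cutting dominates the other. This leaves the question of how much the two can achieve together. To study it, one adds the connective "or" to their logic.

A *clause* is a finite set of linear inequalities, read as a disjunction. We use a single rule of deduction.

**(1.2)** Let $C_1,\dots,C_q$ be clauses, where $0\le q\le2$, and let $A_j\in C_j$. One may deduce any clause $C$ which contains every $C_j\setminus\{A_j\}$ and has a subset $\mathcal B$, $|\mathcal B|\le 2$, with this property: every zero-one point satisfying all the $A_j$ satisfies some member of $\mathcal B$.

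A *refutation* of (1.1) is a sequence of clauses ending in the empty clause, each of which is a single constraint of (1.1) or follows from earlier clauses by (1.2). Its *length* is the number of clauses.

With $q=0$, the rule gives the branching axiom "$\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$" for integer $\pi,\pi_0$. With $q=1,2$ it gives resolution and all the rules of [6], applied inside a disjunction; long combinations are formed two terms at a time. In particular, it includes every rule of Krajíček's system R(CP) [12].

Call an inequality *$W$-bounded* if its coefficients are integers of absolute value at most $W$. The right-hand side is unrestricted. Call a refutation $W$-bounded if each clause contains at most one inequality which is not $W$-bounded. Thus cutting-plane proofs with arbitrary coefficients are included. Our main result, Theorem 6.1, is that $n^d$-bounded refutations of $(P_n)$ have length at least $2^{n^{c/d^2}}$.

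Earlier lower bounds restrict the clauses or the shape of the proof. Pudlák [16] treated cutting planes, and Sheshadri [18] treated Lovász–Schrijver proofs with squares; in both, a line is a single inequality. Krajíček [12] allowed disjunctions, but his bound deteriorates exponentially with the number of inequalities in a clause. The bounds of [7] and [9] concern branching trees, which correspond to R(CP) proofs in which no line is reused [4]. To our knowledge, no superpolynomial bound was known when clauses may be both long and reused, even with polynomially bounded coefficients. For recent equivalent forms of R(CP), see [19]. The case of entirely unrestricted coefficients is not settled here.

The difficulty is that a long disjunction of inequalities can be a complicated function. We show that, once most variables are fixed at random, it can be evaluated with few queries, in a sense that suffices for tracing an error backward through a proof. The main new tool is Theorem 3.1, an anticoncentration estimate for polyhedra. Section 4 gives a switching lemma for maxima of affine functions, and Section 5 combines the two. Section 6 then reduces the lower bound to a theorem of Garg, Göös, Kamath and Sokolov [8].

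## 2. Background

In this section we define the programs and state the known results which we use. Logarithms are to base 2, and $[M]=\{1,\dots,M\}$. Throughout, $n$ exceeds a suitable absolute constant. No exponent has been optimized.

Let $n=2^b-1$, let $V=\{0,1\}^b\setminus\{0\}$, and let $M=n^{50}$. For each *vertex* $v\in V$ and each $j\in[M]$ there is a zero-one variable $x_{vj}$ and an *entry* $y_{vj}$, which is a string of $b$ zero-one variables. The entries form the *table* $y$, with one row for each vertex and $N=nMb\le n^{52}$ bits in all. For a fixed string $u$, the Hamming distance $\operatorname{dist}(y_{vj},u)$ is affine in the bits of $y_{vj}$. The program $(P_n)$ is:

$$\sum_j x_{vj}\ge1, \tag{2.1}$$

$$(1-x_{vj})+\operatorname{dist}(y_{vj},u)\ge1\qquad(u\in\{0,v\}), \tag{2.2}$$

$$(1-x_{vj})+(1-x_{uj'})+\operatorname{dist}(y_{vj},u)+\operatorname{dist}(y_{uj'},w)\ge1. \tag{2.3}$$

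Here $v\in V$ and $j,j'\in[M]$. In (2.3), $u\in V\setminus\{v\}$ and $w\in\{0,1\}^b\setminus\{v\}$. Each constraint expresses an ordinary Boolean clause.

A *selection* is a map $\chi:V\to[M]$. It sets $x_{vj}=1$ exactly when $j=\chi(v)$. The entries $z_v=y_{v\chi(v)}$ are *selected*, and the other entries are *spare*. A vertex $v$ is *sound* if $z_v\notin\{0,v\}$ and $z_{z_v}=v$.

A selection satisfies (2.1), and if it violates an instance of (2.2) or (2.3), the vertex $v$ of that instance is unsound. Any solution of $(P_n)$ would give a selection with all vertices sound, hence a perfect matching of $V$. Since $n$ is odd, $(P_n)$ is inconsistent.

Next, suppose that two players hold inputs $\xi$ and $\upsilon$ from finite sets. A *triangle* is a set of the form $\{(\xi,\upsilon):\alpha(\xi)<\alpha'(\upsilon)\}$, where $\alpha,\alpha'$ are real functions. A *triangle-dag* for a search problem is an acyclic digraph of out-degree at most two whose nodes carry triangles, such that:

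- the root carries all input pairs;
- the triangle at an inner node is covered by those of its children;
- each leaf has an answer which is correct throughout its triangle.

The intersection of a triangle with a product set is a triangle. Hence an exchange of $q$ bits between the players refines any triangle by a binary tree of at most $2^{q+1}$ triangles.

Take a cubic graph with $\nu$ edges and one marked node. In its *parity problem*, the first player holds a pointer in $[\nu^{C_0}]$ for each edge, and the second holds a string of $\nu^{C_0}$ bits for each edge. The value of an edge is the bit to which its pointer points. A node is *violated* if the sum of the values of its edges, plus one if the node is marked, is odd. The players must find a violated node.

**Theorem 2.1:** ([8], [5]) *There are a positive integer $C_0$ and a constant $\gamma>0$ such that, for every large multiple $\nu$ of 3, some cubic graph with $\nu$ edges has a parity problem whose triangle-dags all have at least $2^{\gamma\nu}$ nodes.*

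Indeed, the parity constraints of a cubic expander require resolution width $\Omega(\nu)$ [5], and the lifting theorem for triangle-dags [8] turns width $w$ into size $\nu^{\Omega(w)}$. Passing from a violated node to a falsified Boolean clause costs only $O(\log\nu)$ bits.

Put $c_0=1/(3C_0+7)$, and let $\nu$ be the largest multiple of 3 not exceeding $n^{c_0}$. We fix

$$L=2\nu+1,\qquad M_0=\nu^{3C_0},$$

so that $n^{c_0}\le L\le n^{1/6}$ and $M_0\le n$.

Finally, we use two standard tail bounds. If $s$ is uniform in $\{\pm1\}^D$ and $u\in[-1,1]^D$, then $\Pr(|u\cdot s|>a)\le2e^{-a^2/(2D)}$. If $X$ is a sum of independent variables with values in $[0,2]$ and has mean $\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/16}$.

## 3. Few Unrelated Inequalities are Nearly Tight at a Random Point

Let $g_1,\dots,g_m$ be affine functions on $\mathbb R^D$ with coefficient vectors $a_1,\dots,a_m$. Fix an integer $k\ge1$ and positive numbers $\eta,\Gamma,\Theta$.

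Call a $k$-element set $I\subseteq[m]$ *separated* if, for every nonzero $\varepsilon\in\{0,\pm1\}^I$, there are at least $\Gamma$ coordinates $j$ with

$$\Big|\sum_{i\in I}\varepsilon_ia_{ij}\Big|>\eta\qquad\text{and}\qquad|a_{ij}|\le1\ \text{ for all }i\in I.$$

Call $y\in\{0,1\}^D$ *crowded* if $g_i(y)\le\Theta$ for all $i$, and $g_i(y)\ge-\Theta$ for all $i$ in some separated set.

The main result of this section is

**Theorem 3.1:** *Put $\Lambda=k(1+\log(m+1))$, and suppose that*

$$\Gamma\eta^2\ge4000\,k^2\Lambda^{5/2}(\Theta+\Lambda)\sqrt D. \tag{3.1}$$

*Then a uniform point of $\{0,1\}^D$ is crowded with probability at most $9\cdot2^{-k}$.*

A union bound over separated sets would lose a factor $m^k$, whereas (3.1) involves only $\log m$. Estimates with such a dependence on $m$, for being close to a single facet, are due to Nazarov [14], Kane [11], and O'Donnell, Servedio and Tan [15]. As in [14], we push boundary points outward and show that their images hardly overlap. We first record the familiar ball-growing argument (see [2]).

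**Lemma 3.2:** *Let $U$ be a finite pseudometric space with nonnegative weights, and let $r>0$. There are subsets of $U$, called clusters, each of diameter at most $2r\log|U|$ and at distance more than $r$ from one another, which together carry at least half the weight.*

*Proof:* Take a heaviest remaining point. Among the remaining points, consider the balls about it of radii $0,r,2r,\dots$. Their weights lie between the weight of the center and $|U|$ times that weight. So for some $j\le\log|U|$, the ball of radius $(j+1)r$ has at most twice the weight of the ball of radius $jr$. Make the smaller ball a cluster, delete the larger, and repeat. Q.E.D.

*Proof of Theorem 3.1:* Let $U$ be the family of subsets of $[m]$ with at most $k$ elements, so that $|U|\le2^{\Lambda-k}$. For $J\in U$ put $g_J=\sum_{i\in J}g_i$ and $a_J=\sum_{i\in J}a_i$. Let $u_J$ be obtained from $a_J/k$ by truncating each coordinate to $[-1,1]$. The distance between $J$ and $J'$ is $\|u_J-u_{J'}\|_2$.

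Distinct subsets of a separated set are at distance at least $R=\eta\sqrt\Gamma/k$, because no truncation occurs at the $\Gamma$ coordinates in the definition.

Call $y$ *typical* if $|u_J\cdot(2y-\mathbf 1)|\le2\sqrt{D\Lambda}$ for all $J\in U$. The other points have probability at most $2|U|e^{-2\Lambda}\le2^{-k}$. Let $B$ be the set of typical crowded points. It suffices to show that $\Pr(B)\le8\cdot2^{-k}$.

For each $y\in B$ choose a separated set $I(y)$ which shows that $y$ is crowded. Give $J$ the weight $\Pr(y\in B,\ J\subseteq I(y))$. The total weight is $2^k\Pr(B)$. Apply Lemma 3.2 with $r=R/(3\Lambda)$. Every cluster $K$ has diameter less than $R$, so it contains at most one subset of each $I(y)$. Let $B_K$ be the set of $y\in B$ for which it contains one. Then

$$\sum_K\Pr(B_K)\ge2^{k-1}\Pr(B). \tag{3.2}$$

For $y\in B_K$, let $J(K,y)$ maximize $g_J(y)$ over all $J\in K$. The maximum is at least $-k\Theta$. Also, $g_J\le k\Theta$ on $B$ for every $J\in U$.

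Put $\zeta=1/(4\sqrt{D\Lambda})$ and let $w$ be uniform in $[-1,1]^D$. Define $y^J(w)\in\{0,1\}^D$ by

$$y^J_j(w)=1\quad\text{if and only if}\quad w_j>\zeta u_{Jj}.$$

For $y\in B_K$, let $\Omega(K,y)$ be the event that $y^J(w)=y$, where $J=J(K,y)$. Since $1-t\ge e^{-t-t^2}$ for $|t|\le\frac12$, and $y$ is typical,

$$\Pr(\Omega(K,y))=2^{-D}\prod_j\big(1-\zeta u_{Jj}(2y_j-1)\big)\ge2^{-D}e^{-1/2-1/16}\ge2^{-D-1}. \tag{3.3}$$

We now examine how these events overlap. Define

$$X_{JJ'}(w)=\sum_{j:\ y^J_j(w)\ne y^{J'}_j(w)}|u_{Jj}-u_{J'j}|.$$

Suppose that $w$ lies in both $\Omega(K,y)$ and $\Omega(K',y')$, and write $J=J(K,y)$, $J'=J(K',y')$. If $y_j=1$ and $y'_j=0$, then $u_{Jj}<u_{J'j}$, and so $a_{J'j}-a_{Jj}\ge k(u_{J'j}-u_{Jj})>0$. The opposite case is symmetric. Therefore

$$g_J(y')-g_J(y)+g_{J'}(y)-g_{J'}(y')=(a_J-a_{J'})\cdot(y'-y)\ge kX_{JJ'}(w), \tag{3.4}$$

and the last term is positive if $y\ne y'$.

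If $K=K'$, the left side of (3.4) is at most zero by the choice of $J$ and $J'$. Hence $y=y'$. So each $w$ lies in at most one event for each cluster, and in at most $|U|$ events altogether.

If $K\ne K'$, the left side of (3.4) is at most $4k\Theta$, so $X_{JJ'}(w)\le4\Theta$. But for any fixed $J,J'$ in different clusters, $X_{JJ'}$ is a sum of independent variables in $[0,2]$. By (3.1) its mean is

$$\frac\zeta2\|u_J-u_{J'}\|_2^2\ge\frac{\Gamma\eta^2}{72k^2\Lambda^{5/2}\sqrt D}\ge48(\Theta+\Lambda).$$

Thus $w$ lies in two or more events with probability at most $|U|^2e^{-3\Lambda}\le1/|U|$.

It follows that the probabilities of all the events $\Omega(K,y)$ sum to at most 2. By (3.3), $\sum_K\Pr(B_K)\le4$, and (3.2) completes the proof. Q.E.D.

## 4. Approximate Maxima under Random Restrictions

Theorem 3.1 will control the many small coefficients of an inequality. In this section we deal with the few large ones. A selection $\chi$ is fixed throughout.

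A *block* is either a value for one spare entry, or an *edge* $\{u,v\}$ of distinct vertices, which assigns $z_u=v$ and $z_v=u$. A *restriction* is a set of blocks which assign disjoint sets of entries. Its edges thus form a partial matching. Unassigned entries are *free*. An *extension* of a restriction is a restriction containing it, and a *completion* is any table which agrees with it.

Put

$$\theta=\frac{L(L-1)}{n-L+2},\qquad p=\frac{2n}{M}.$$

The *random restriction* $\rho$ is drawn as follows. A partial matching with $j$ edges has probability proportional to $\theta^{-j}$. Independently, each spare entry is free with probability $p$ and otherwise has a uniform value. Deleting an edge from a restriction multiplies its probability by $\theta$. Deleting any other block multiplies it by $\theta'=p2^b/(1-p)$.

Call $\rho$ *regular* if it leaves exactly $L$ vertices unmatched and each row has between $n$ and $4n$ free spare entries. For a regular $\rho$, the free and selected entries together contain at most $n^3$ bits, and there are at most $2^{n^3}$ extensions.

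**Lemma 4.1:** *The random restriction is regular with probability at least $1/(2n)$.*

*Proof:* For odd $j$, let $p_j$ be the probability that $j$ vertices are unmatched. Counting matchings gives

$$p_{j-2}/p_j=\frac{j(j-1)}{(n-j+2)\,\theta}.$$

This increases with $j$ and equals one at $j=L$. So $p_L$ is a largest term, and $p_L\ge1/n$. The condition on the rows is independent of the matching, and it fails with probability $ne^{-\Omega(n)}$ by Chernoff's bound. Q.E.D.

Consider an affine function $g$ of the table, with a designated set of *heavy* bits. Call an entry heavy for $g$ if it contains a heavy bit. We say that $g$ is *$\tau$-tame* if it has at most $n^{43}$ heavy bits and at most $\sqrt L$ heavy selected entries, and all its other bits have coefficients of absolute value at most $\tau$.

A restriction $\sigma$ *settles* $g$ if it assigns all the heavy entries. We write $g(\sigma)$ for the value of $g$ when all free bits are set to zero. We say that $g$ is *sound at* a table $y$ if each of its heavy selected entries belongs to a sound vertex. A function settled by $\sigma$ is sound at every completion of $\sigma$.

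**Theorem 4.2:** *Let $\mathcal G$ be a nonempty family of at most $2^n$ $\tau$-tame functions, where $\tau>0$, and let $t\le\sqrt L$ be a positive integer. With probability at least $1-2^{-t}$, either $\rho$ is not regular or there is a decision tree with the following property.*

*On any completion $y$ of $\rho$, the tree reads fewer than $4t$ entries. It then reports either an unsound vertex, or a function $g^*\in\mathcal G$ and an extension $\pi$ of $\rho$ such that:*

*(i) $\pi$ agrees with $y$, settles $g^*$, and has fewer than $2t$ new blocks;*

*(ii) $g(y)\le g^*(y)+n^7\tau$ for every $g\in\mathcal G$ which is sound at $y$.*

The proof follows Razborov's encoding proof [17] of Håstad's switching lemma [10], in its form for matchings (see [3]). The usual choice of a "first" term is unstable under the small coefficients. We replace it by a choice with exponential weights, a device used for stability in [13].

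*Proof:* Put $\delta=n^3\tau$ and let $\rho$ be regular. Changing bits which are free in $\rho$ and not heavy for $g$ changes $g$ by at most $\delta$.

We build a random tree. Each node carries an extension $\pi$ of $\rho$, and the root carries $\rho$. A *term* at $\pi$ is a pair $(g,\sigma)$, where $\sigma$ is a set of new blocks, each assigning an entry heavy for $g$, such that $\pi\cup\sigma$ is a restriction which settles $g$. Its *value* is $g(\pi\cup\sigma)$ and its *weight* is $\exp(g(\pi\cup\sigma)/\delta)$.

A term is a *candidate* if its value is within $2n^3\delta$ of the largest value. There are at most $2^{n+n^3}$ terms, so the candidates carry at least half the total weight. At each node, independently, choose a candidate $(g,\sigma)$ with probability proportional to its weight. Then proceed as follows.

- If $\sigma$ is empty, stop and report $g$ and $\pi$.
- If the terms chosen on the path, this one included, have at least $t$ blocks in all, stop and call the node an *overflow*.
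- Otherwise read every entry assigned by $\sigma$. For each endpoint $v$ of an edge of $\sigma$, read also $z_{z_v}$ if $z_v\ne0$. If such a $v$ is unsound, report it. If not, the answers form a set $\alpha$ of new blocks assigning every entry of $\sigma$, and we pass to a child carrying $\pi\cup\alpha$.

At any node at least $L-4t\ge2\sqrt L$ vertices are unmatched, so terms exist.

A tree without overflow satisfies the bound on entries read, and (i). For (ii), let $y$ reach a leaf reporting $g^*$ and $\pi$, and let $g$ be sound at $y$. The values of $y$ at the heavy entries of $g$ determine a term at $\pi$ whose value is within $\delta$ of $g(y)$. Since $(g^*,\emptyset)$ is a candidate,

$$g(y)\le g^*(y)+(2n^3+2)\delta\le g^*(y)+n^7\tau.$$

It remains to show that the expected number of overflows, counted as zero when $\rho$ is not regular, is at most $2^{-t}$.

Consider a path to an overflow, with terms $(g_1,\sigma_1),\dots,(g_q,\sigma_q)$ and answers $\alpha_1,\dots,\alpha_{q-1}$. Each $\sigma_i$ is nonempty and avoids the entries of the earlier answers. Hence

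$$\rho_i=\rho\cup\alpha_1\cup\dots\cup\alpha_{i-1}\cup\sigma_i\cup\dots\cup\sigma_q$$

is a restriction which settles $g_i$.

For any restriction $\rho'$ which settles some member of $\mathcal G$, let $Q(\cdot\mid\rho')$ be the distribution on the settled members with probabilities proportional to $\exp(g(\rho')/\delta)$. Each $g$ settled by $\rho_i$ determines a term at the $i$th node of the path, whose value is within $\delta$ of $g(\rho_i)$. For $g_i$ this term is $(g_i,\sigma_i)$. So the probability of choosing $(g_i,\sigma_i)$ at that node is at most

$$2e^2Q(g_i\mid\rho_i)\le15\,Q(g_i\mid\rho_i). \tag{4.1}$$

We sum over $\rho$ and the paths by specifying, in order, $\rho_1,g_1,\sigma_1,\alpha_1,g_2,\dots,g_q,\sigma_q$. These data determine $\rho$, and $\rho_{i+1}=(\rho_i\setminus\sigma_i)\cup\alpha_i$ is known before $g_{i+1}$ is specified. Moreover, $\Pr(\rho)$ equals $\Pr(\rho_1)$ times one factor $\theta$ or $\theta'$ for each block of each $\sigma_i$.

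Given $\rho_i$ and $g_i$, a block of $\sigma_i$ is identified by an entry heavy for $g_i$. For an edge there are at most $\sqrt L$ choices. The answers at its endpoints can be chosen in at most $L^2$ ways, since the new mates are unmatched in $\rho_i\setminus\sigma_i$. For a spare entry there are at most $n^{43}$ choices and $2^b$ answers. So the choices of $\sigma_i$ and $\alpha_i$ with $|\sigma_i|=s_i$ contribute at most $\kappa^{s_i}$, where

$$\kappa=L^{5/2}\theta+n^{43}2^b\theta'\le1/120.$$

By (4.1), the choice of $g_i$ contributes at most 15. An integer $s$ can be written as an ordered sum of positive integers in fewer than $2^s$ ways. The expected number of overflows is therefore at most

$$\sum_{s\ge t}(30\kappa)^s\le2^{-t}.$$

Q.E.D.

## 5. Disjunctions of Bounded Inequalities Can be Tested with Few Queries

Consider $m$ $W$-bounded inequalities in the variables of $(P_n)$. Once $\chi$ is fixed, the $i$th can be written as $f_i(y)\ge1$, where $f_i(y)$ is $a_i\cdot y$ plus an integer constant. Only the constant depends on $\chi$.

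A *test* for these inequalities, on a set $Y$ of tables, is a decision tree which queries entries of $y$ or numbers $a_i\cdot y$. On each $y\in Y$ it must do one of three things:

(i) report an unsound vertex;

(ii) *accept*, and report one of the inequalities which is true;

(iii) *reject*, and report sets $V_1,\dots,V_m$ of vertices such that, for each $i$, if all vertices in $V_i$ are sound then the $i$th inequality is false.

The *cost* of the test is the maximum of its depth and the sizes of the sets $V_i$.

A test may reject a true disjunction. But if we later learn which inequality is true, we can quickly find an unsound vertex. Local notions of truth of this kind go back to Ajtai [1].

**Theorem 5.1:** *Let $d,S$ be positive integers, $W=n^d$ and $m\le4S$. Put $\ell=d+9$ and $Z=\lceil\log(S^2W)\rceil+60b$, and suppose that*

$$Z^{2\ell^2}\le\sqrt L. \tag{5.1}$$

*Choose $\chi$ uniformly and then choose the random restriction $\rho$. With probability at least $1-1/(4nS)$, either $\rho$ is not regular or there is a test of cost at most $\sqrt L/Z$ on its completions.*

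The test works in stages $r=0,\dots,\ell$. At each stage it queries a few inequalities and subtracts them from the others, so that nearly all remaining coefficients shrink by a factor of $n$. The parameters are

$$\tau_r=Wn^{-r},\quad\Delta_r=n^8\tau_r,\quad t_r=Z^{3r+1},\quad k_r=17b\,t_r,$$

$$H_0=n^{42},\qquad H_{r+1}=(k_r+1)H_r.$$

Since $k_r\le Z^{3r+2}/3$ and $\ell\ge10$, (5.1) gives, for $r\le\ell$,

$$k_rt_r\le\sqrt L,\qquad k_r(Z+1)\le\sqrt L,\qquad H_{r+1}\le n^{43}. \tag{5.2}$$

A *state* at stage $r$ lists, for each earlier stage $j$, a set of fewer than $k_j$ indices $i$ and the values of $a_i\cdot y$ for those indices. It determines a set of *active* indices and, for each of them, an affine function $g_i$ with two properties:

- $g_i(y)=f_i(y)$ whenever $y$ has the listed values;
- at most $H_r$ coefficients of $g_i$ exceed $\tau_r$ in absolute value.

The bits carrying these large coefficients are the heavy bits of $g_i$. At stage 0 all indices are active and $g_i=f_i$.

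Call a set $I$ of active indices *dissociated* if, for every nonzero $\varepsilon\in\{0,\pm1\}^I$, more than $H_{r+1}$ coefficients of $\sum_{i\in I}\varepsilon_ig_i$ exceed $\tau_{r+1}$ in absolute value. The empty set is dissociated, and so is any subset of a dissociated set.

A state at stage $r+1$ is obtained by listing a dissociated set $I$ with $|I|<k_r$, and values for its indices. Let $\varphi_q$ be the resulting value of $f_q$, for $q\in I$. An active index $i$ stays active if $i\in I$ or if $I\cup\{i\}$ is not dissociated. In either case there are $\varepsilon_q\in\{0,\pm1\}$ such that

$$g_i-\sum_{q\in I}\varepsilon_q(g_q-\varphi_q) \tag{5.3}$$

has at most $H_{r+1}$ coefficients exceeding $\tau_{r+1}$ in absolute value. We take the lexicographically first such $\varepsilon$, and (5.3) is the new $g_i$.

The states and the coefficient vectors of their functions depend on neither $\chi$ nor $\rho$. Since $1+m(2NW+1)\le2^Z$, the number of states at stage $r$ is at most

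$$2^{Z(k_0+\dots+k_{r-1})}\le2^{Z^{3r}}. \tag{5.4}$$

With a state at stage $r$ which has active indices, we associate two families. The family $\mathcal G_1$ consists of the active $g_i$. The family $\mathcal G_2$ consists of the functions

$$G_I=\sum_{i\in I}(g_i+\Delta_r),\qquad I\text{ dissociated},\ |I|\le k_r.$$

The heavy bits of $G_I$ are those of its summands.

**Lemma 5.2:** *Under the hypotheses of Theorem 5.1, fix such a state. With probability at least $1-(m+3)2^{-t_r}$, either $\rho$ is not regular or all of the following hold.*

*(a) Each active $g_i$ has at most $t_r$ heavy selected entries.*

*(b) Both $\mathcal G_1$ and $\mathcal G_2$ have trees as in Theorem 4.2, with $t=t_r$ and with error $\Delta_r$ in (ii).*

*(c) There is no extension $\pi$ of $\rho$, with fewer than $4t_r$ new blocks, such that $g_i(\pi)\le3\Delta_r$ for every active $g_i$ settled by $\pi$, while some dissociated set of $k_r$ indices has all its functions settled by $\pi$ with $g_i(\pi)\ge-3\Delta_r$.*

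*Proof:* Each $g_i$ has at most $n^{43}$ heavy entries, and the rows are selected independently. So (a) fails with probability at most $m(n^{43}/M)^{t_r}\le m2^{-t_r}$.

Fix $\chi$ satisfying (a). By (5.2), both families have at most $2^n$ members, all of them $n\tau_r$-tame. Theorem 4.2 bounds the failure probability of (b) by $2\cdot2^{-t_r}$.

For (c), condition on the matching and the free entries of a regular $\rho$. What remains random is the string of $D$ independent uniform bits in the assigned spare entries, where $N-n^3\le D\le N$. There are at most $n^{16t_r}$ possibilities for the new blocks of $\pi$. Fix one of them. This fixes the set of settled functions, and each $g_i(\pi)/\tau_r$ is an affine function of the $D$ random bits.

Apply Theorem 3.1 to these functions with

$$k=k_r,\qquad\eta=1/n,\qquad\Gamma=n^{41},\qquad\Theta=3n^8.$$

A dissociated set of size $k_r$ is separated, because $H_{r+1}-k_rH_r-n^3\ge n^{41}$. Also $k,\Lambda\le n$ and $\sqrt D\le n^{26}$. So the right side of (3.1) is at most $16000\,n^{38.5}$, while the left side is $n^{39}$. Hence (c) fails with probability at most

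$$9\,n^{16t_r}2^{-17bt_r}\le2^{-t_r}.$$

Q.E.D.

*Proof of Theorem 5.1:* By (5.4), the probability that $\rho$ is regular and (a), (b) or (c) fails for some state is at most

$$\sum_{r\ge0}(m+3)2^{-(Z-1)Z^{3r}}\le28S\,2^{-Z}\le\frac1{4nS}.$$

Suppose that $\rho$ is regular and nothing fails. We describe stage $r$ of the test. The test stops whenever one of its trees reports an unsound vertex, and it rejects when no active index remains. When an index $i$ is discarded, $V_i$ is the set of vertices whose selected entries are heavy for the current $g_i$.

First run the tree for $\mathcal G_1$, and query the inequality which it returns. If that inequality is true, accept. Otherwise the returned function is at most zero at $y$, so

$$g_i(y)\le\Delta_r\quad\text{for every active }g_i\text{ sound at }y. \tag{5.5}$$

If $r=\ell$, then $\Delta_r=1/n$. Since $g_i(y)=f_i(y)$ is an integer, (5.5) allows us to discard all active indices and reject.

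If $r<\ell$, run the tree for $\mathcal G_2$, and let it return $G_I$. Comparing $G_I$ with $G_{I\setminus\{i\}}$, which is also sound at $y$, gives

$$g_i(y)\ge-2\Delta_r\quad\text{for all }i\in I. \tag{5.6}$$

Let $\pi$ be the union of the extensions returned by the two trees. It is a restriction, since both agree with $y$. Every $g_i$ settled by $\pi$ is sound at $y$ and satisfies $|g_i(\pi)-g_i(y)|\le n^3\tau_r\le\Delta_r$. So (5.5), (5.6) and (c) show that $|I|<k_r$.

Now let $i\notin I$ be active, with $I\cup\{i\}$ dissociated. Then $G_{I\cup\{i\}}$ belongs to $\mathcal G_2$. If $g_i$ is sound at $y$, so is $G_{I\cup\{i\}}$, and

$$g_i(y)+\Delta_r=G_{I\cup\{i\}}(y)-G_I(y)\le\Delta_r.$$

In that case the $i$th inequality is false. We may therefore discard every such $i$. Query $a_q\cdot y$ for $q\in I$, and pass to the resulting state at stage $r+1$.

Stage $r$ makes at most $8t_r+1+k_r\le Z^{3r+2}$ queries, and $|V_i|\le t_\ell$. So the cost is at most $2Z^{3\ell+2}\le\sqrt L/Z$. Q.E.D.

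## 6. Polynomially Bounded Refutations Require Exponential Length

**Theorem 6.1:** *There are absolute constants $c>0$ and $n_0$ such that, for every $n=2^b-1\ge n_0$ and every positive integer $d$, every $n^d$-bounded refutation of $(P_n)$ has length at least $2^{n^{c/d^2}}$.*

We shall place the parity problem of Theorem 2.1 inside $(P_n)$, and turn a refutation into a triangle-dag for it.

Make one *point* $(w,a)$ for each node $w$ of the cubic graph and each edge $a$ at $w$, and one extra point at the marked node. There are $L$ points. Given the values of the edges, each point receives a *mate* as follows:

- The two points of an edge of value 0 are mates.
- The remaining points at each node are paired in a fixed order.
- A point left over is its own mate.

A point is left over only at a violated node. The mate of a point depends only on the values of the three edges at its node.

The first player's three pointers at that node can be coded as an element of $\mathbb Z_{M_0}$. Her input thus gives a vector $s\in\mathbb Z_{M_0}^L$, with one coordinate for each point. For each point $v$ and each $j\in\mathbb Z_{M_0}$, the second player knows what the mate of $v$ would be if $s_v=j$.

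An *embedding* consists of:

- an identification of the points with a set $R$ of $L$ vertices;
- a perfect matching of $V\setminus R$, and a position $\chi(v)$ for each $v\notin R$, at which the name of its partner is written;
- an injection $P_v:\mathbb Z_{M_0}\to[M]$ for each $v\in R$, whose values are the *open* positions of row $v$;
- a value for every other entry which is not in an open position.

Let $Y$ be the set of tables which agree with the embedding. Each $s\in\mathbb Z_{M_0}^L$ gives a selection $\chi_s$, which extends $\chi$ by $\chi_s(v)=P_v(s_v)$.

**Lemma 6.2:** *Assume (5.1), and let $S$ sets of at most $4S$ $W$-bounded inequalities be given. There is an embedding such that, for at least half of all $s$, every one of these sets has a test of cost at most $\sqrt L/Z$ on $Y$ under the selection $\chi_s$.*

*Proof:* Fix $s$. A uniform embedding can be generated as follows. Choose a uniform selection $\chi$, and the random restriction $\rho$ conditioned to be regular. Identify the points at random with the unmatched vertices. For each such vertex put $P_v(s_v)=\chi(v)$, and draw the other $M_0-1$ values of $P_v$ without replacement from the free spare positions of its row. This is possible because $M_0\le n$. Give all remaining free spare entries uniform values.

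By symmetry the resulting embedding is uniform. It has $\chi_s=\chi$, and every member of $Y$ is a completion of $\rho$. By Lemma 4.1 and Theorem 5.1, one of the required tests is missing with probability at most $2n\cdot S/(4nS)=1/2$. Average over $s$. Q.E.D.

*Proof of Theorem 6.1:* Put $c=c_0/1200$ and $h=n^{c/d^2}$. Suppose that there is a $W$-bounded refutation of length $S<2^h$, where $W=n^d$.

The refutation uses all $n$ constraints (2.1), since $(P_n)$ becomes consistent when any one of them is dropped. So $h>\log n$, which implies $d\le\sqrt{\log n}$. Hence

$$Z\le2h+(d+60)b+1\le h^3.$$

Since $\ell\le10d$, we obtain $Z^{2\ell^2}\le n^{600c}\le\sqrt L$, which is (5.1).

Delete from all clauses every inequality which is never used as a constraint of $(P_n)$, as an $A_j$, or as a member of $\mathcal B$ in (1.2). The result is still a refutation, and it has at most $4S$ distinct inequalities. Each clause $C$ consists of its $W$-bounded inequalities and at most one other, which we call $E_C$.

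Apply Lemma 6.2 to the bounded parts of the clauses, and call the vectors $s$ which it provides *good*. There are $T=\lceil L\log M_0\rceil+1$ shifts such that every $s$ is moved to a good vector by one of them. Indeed, $T$ random shifts all fail for a given $s$ with probability at most $2^{-T}<M_0^{-L}$.

The first player begins by naming one of these shifts, $\lambda$, for which $s+\lambda$ is good. She adopts the selection $\chi_{s+\lambda}$. The second player fills position $P_v(j+\lambda_v)$ of row $v$ with the mate which $v$ would have if $s_v=j$. Then $z_v$ is the actual mate of $v$ for every $v\in R$. All vertices outside $R$ are sound. So an unsound vertex is a left-over point, and finding one solves the parity problem.

Once the shift is named, the variables $x$ depend only on the first player's input and the table only on the second player's. Thus the inputs at which a given linear inequality is false form a triangle.

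The players can run the test of any clause with $O(\sqrt L)$ bits. The first player knows the test and names each query, the second answers it, and each such exchange takes $O(Z)$ bits. The first player then announces the outcome, with the reported vertex or inequality but without the sets $V_i$.

For each shift, each clause $C$, and each rejecting transcript $\omega$ of its test, form a node $N(C,\omega)$. Its triangle consists of the inputs which produce that shift and transcript and at which $E_C$, if present, is false. From this node the players continue as follows.

If $C$ is a constraint of $(P_n)$, they evaluate it. If $C$ was deduced by (1.2), they run the tests of the premises $C_j$ and evaluate the bounded members of $\mathcal B$. They take the first of the following cases which applies.

1. *An unsound vertex has been reported.* They stop with an answer.

2. *A bounded member of $C$ has been found true.* The first player knows the corresponding set $V_i$ from the rejection $\omega$. It contains an unsound vertex, which they find with $O(\sqrt L)$ further bits.

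3. *$C$ is a constraint.* It is false, so it is an instance of (2.2) or (2.3), and it names an unsound vertex.

4. *$C$ was deduced by (1.2).* Every member of $\mathcal B$ is false on the current triangle, so at each of its inputs some $A_j$ is false. The test of that $C_j$ did not accept: the reported inequality would be true, hence different from $A_j$, hence in $C$, which is case 2. So it rejected, with some transcript $\omega_j$. Also $E_{C_j}$, if present, is either $A_j$ or $E_C$, and is false. The input therefore lies in $N(C_j,\omega_j)$.

In case 4 the transcripts $\omega_j$ are fixed on the current triangle. It is thus covered by at most two nodes belonging to earlier clauses, and we make these its children. An empty triangle becomes a leaf with any answer.

For the empty clause we use the test which rejects at once. Its nodes, one for each shift, are joined to a root by the announcement of the shift. We have built a triangle-dag for the parity problem with at most $TS\,2^{O(\sqrt L)}$ nodes. As $\log S\le Z\le\sqrt L$, this is $2^{O(\sqrt L)}$, with an absolute implied constant. For large $n$ this contradicts Theorem 2.1. Q.E.D.

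**Corollary 6.3:** *R(CP) refutations of $(P_n)$ whose coefficients are bounded by a fixed polynomial in $n$ have length $2^{n^{\Omega(1)}}$. R(CP) refutations with coefficients written in unary have size $n^{\Omega(\sqrt{\log n/\log\log n})}$. Both statements remain true if the constraints are given as disjunctions of literals.*

*Proof:* The first statement is Theorem 6.1 with $d$ fixed. For the second, take

$$d=\Big\lfloor\sqrt{c\log n/(2\log\log n)}\Big\rfloor.$$

Either some coefficient exceeds $n^d$ in absolute value, or the length is at least $2^{(\log n)^2}$.

Finally, (1.2) derives the disjunctive form of a constraint from its inequality form by splitting off one literal at a time, using only coefficients $0,\pm1$. This multiplies the length by at most $M+1$. Q.E.D.

**Corollary 6.4:** *Consider a branch-and-cut procedure, with unrestricted backtracking and restarts, whose steps are:*

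*(i) branching on $n^d$-bounded inequalities with integer right-hand sides;*

*(ii) deriving local or global inequalities, with arbitrary coefficients, by two-term nonnegative combination, Chvátal rounding or weakening;*

*(iii) recording a contradiction as the disjunction of the negated branching decisions on which it depends;*

*(iv) reusing such disjunctions by resolution.*

*For $n\ge n_0$, it takes at least $\frac13\,2^{n^{c/d^2}}$ steps to prove $(P_n)$ inconsistent.*

*Proof:* Represent an inequality $E$, obtained from the decisions $D_1,\dots,D_r$, by the clause $\{\neg D_1,\dots,\neg D_r,E\}$. Here $\neg D_i$ is the opposite branch, which is again $n^d$-bounded. Each step is an instance of (1.2) and quotes at most two constraints. Only $E$ can fail to be $n^d$-bounded, so Theorem 6.1 applies. Q.E.D.

The examples compared in [6] show that branching can repair the weakness of Chvátal cuts, and that cuts can repair the weakness of branching. The programs $(P_n)$ resist both together, even when every disjunction established along the way is kept for later use, as long as the branching coefficients are polynomially bounded.

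The bound on coefficients enters our argument through the number of stages in Section 5 and the number of bits in a queried value. Whether short refutations of $(P_n)$ exist when clauses may contain several inequalities with exponentially large coefficients remains open.
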